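# Minimax optimal non-asymptotic confidence ellipsoids for the least-squares estimate under undermodelling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We derive finite sample confidence ellipsoids for the best ARX model of order $n$ when the data come from a Gaussian linear system which need not belong to the model class. The only prior information is a bound $m$ on the system order and a bound $\eta<1$ on the pole radius. Let $\kappa=n+1+m(1+\eta)/(1-\eta)$. With $N$ data points and confidence level $1-\delta$, the squared radius is an absolute constant times $\kappa\log(1/\delta)/N$ times the residual variance, and the ellipsoid is valid as soon as $N$ exceeds an absolute constant times $\kappa\log(1/\delta)$. Gains, zeros, noise variances and eigenvalues of the covariance matrix play no role, and there are no further logarithmic factors. For $n\le m$ and $m\ge3$, no confidence region of any shape has a smaller worst case size, up to an absolute constant.

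*Keywords:* System identification; Least squares; Confidence ellipsoids; Undermodelling; Minimax optimality

## 1. Introduction

This paper concerns the distance between the least-squares estimate $\hat\theta_N$, computed from $N$ data points, and the parameter $\theta^*$ of the best predictor in the model class. Weyer and Campi (2002, Theorem 2) gave a confidence ellipsoid for $\theta^*$ which holds for finite $N$ and allows for undermodelling. It requires the noise variances and bounds on the orders, poles, zeros and gain of the system. Its size grows exponentially with the system order, and it is available only when the smallest eigenvalue of the sample covariance matrix is large enough. Here we replace the exponential dependence by a linear one, remove all prior information except the order and the pole radius, and prove a matching lower bound.

Much of the later theory assumes that the system is in the model class. This applies to the martingale bounds of Abbasi-Yadkori, Pál, and Szepesvári (2011) and Simchowitz et al. (2018), to their refinements by Simpson et al. (2026) and Zhou and Tu (2026), and to the exact regions of Csáji, Campi, and Weyer (2015). Carè et al. (2021) detect undermodelling, and Campi, Ko, and Weyer (2009) construct regions for the coefficients of truncated series expansions, but neither gives a region for the best ARX predictor.

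Error bounds under undermodelling are found in Goldenshluger and Zeevi (2001) and Lee and Lamperski (2019), with constants which depend on norms of the unknown system. Djehiche, Mazhar, and Rojas (2019) treat FIR models with white input when $N$ is at least of order $n\log n$. The closest result we know of is due to Ziemann et al. (2023). For general $\beta$-mixing data they bound the excess prediction error by the variance of the central limit theorem, up to constants. That variance is unknown to the user, and $N$ must exceed the *product* of the model order and a mixing block length. Our setting is narrower, but the radius contains no unknown system quantity, the model order and the memory of the system enter as a *sum*, and the result is minimax optimal.

The main difficulty is that, at the sample sizes we cover, the sample covariance matrix need not be comparable to its expectation. Even for a white input, its smallest eigenvalue tends to zero when $n$ and $N$ grow proportionally (Onatski & Kargin, 2024). We therefore bound it from below by a random frequency weighting, whose inverse has bounded moments at each frequency. The proof borrows the reproducing kernels of asymptotic variance analysis (Xie & Ljung, 2001; Ninness & Hjalmarsson, 2004), the transient term of Pintelon, Schoukens, and Vandersteen (1997), a sampling argument in the style of Gröchenig (1992), and the window construction of Ingham (1934).

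Section 2 describes the setting. Section 3 presents the frequency weighting (Theorem 1), the ellipsoid (Theorem 2), its optimality (Theorem 3) and a version with numerical constants (Theorem 4). The longer proofs are in the appendices.

## 2. Identification setting

### 2.1. The data generation mechanism

The output $y$ and the input $u$ are the stationary processes
$$
\begin{bmatrix}y(t)\\ u(t)\end{bmatrix}=\frac{\mathcal B_0(q^{-1})}{F_0(q^{-1})}\,\xi(t),\qquad F_0(z)=\prod_{i=1}^m(1-\nu_iz),\quad |\nu_i|\le\eta<1, \tag{1}
$$
observed for $1-n\le t\le N$. Here $q^{-1}$ is the backward shift and the $\xi(t)$ are independent standard Gaussian vectors in $\mathbb R^2$. The polynomial $F_0$ has real coefficients, $\nu_i=0$ is allowed, and $\mathcal B_0$ is any real $2\times2$ polynomial matrix of degree at most $m$. Only $m$ and $\eta$ are known.

Weyer and Campi (2002) consider $y=G_0u+H_0e$, $u=V_0w$, with $G_0,H_0$ of order $n_0$ and $V_0$ of order $n_1$. This is a special case of (1) with $m=2n_0+n_1$. Eq. (1) also allows for feedback, and it places no restriction on the zeros.

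### 2.2. Model class

We use the ARX predictors $\hat y(t,\theta)=\phi^{\mathrm T}(t)\theta$, $\theta\in\mathbb R^{2n}$, where $n\ge1$ and
$$
\phi(t)=[-y(t-1),\dots,-y(t-n),u(t-1),\dots,u(t-n)]^{\mathrm T}.
$$
The set of systems (1) for which $R=E\phi(t)\phi^{\mathrm T}(t)$ is non-singular is denoted by $\mathcal S(m,\eta)$.

### 2.3. The identification criterion

With $\varepsilon(t,\theta)=y(t)-\hat y(t,\theta)$, let
$$
V(\theta)=E\varepsilon^2(t,\theta),\qquad V_N(\theta)=\frac1N\sum_{t=1}^N\varepsilon^2(t,\theta),\qquad R_N=\frac1N\sum_{t=1}^N\phi(t)\phi^{\mathrm T}(t).
$$
The minimiser of $V$ is $\theta^*$, and $\hat\theta_N$ is any minimiser of $V_N$. The results are expressed in terms of
$$
\tau=m\frac{1+\eta}{1-\eta},\qquad \kappa=n+1+\tau,\qquad K=\frac N\kappa .
$$
Throughout, $c$ and $C$ are positive absolute constants whose values may change from line to line.

## 3. The main result

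We represent signals by the filters which produce them from $\xi$. The symbol $\int$ denotes the average over the unit circle $z=e^{\mathrm i\omega}$, and we write $x(\omega)$ for $x(e^{\mathrm i\omega})$. For row vector functions, $\langle x,g\rangle=\int xg^*$ and $\|x\|^2=\langle x,x\rangle$. For random variables, $\|Z\|_{L^p}=(E|Z|^p)^{1/p}$. For $d\ge1$ let
$$
\mathcal K_d=\{P/F_0:\ P\text{ a complex polynomial of degree}<m+d\},
$$
and let $\mathcal H$ be the space of row vectors with two entries in $\mathcal K_{n+1}$. Each of $y(t-i)$ and $u(t-i)$, $0\le i\le n$, equals $x(q^{-1})\xi(t)$ for some $x\in\mathcal H$. Define
$$
Q(x,g)=\frac1N\sum_{t=1}^N x(q^{-1})\xi(t)\,\overline{g(q^{-1})\xi(t)},\qquad Q(x)=Q(x,x),
$$
so that $EQ(x,g)=\langle x,g\rangle$. The first theorem controls the two sides of the normal equations.

**Theorem 1.** *There are absolute constants $c,C$ such that, if $K\ge C$, there exist a random function $W(\omega)\in[0,1]$ and an event $\mathcal E$ with $\Pr\{\mathcal E\}\ge1-e^{-cK}$ with the following properties.*

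(i) *Almost surely, $\int|x|^2W\le16\,Q(x)$ for all $x\in\mathcal H$.*

(ii) *$\|1_{\mathcal E}/W(\omega)\|_{L^p}\le C$ for every $\omega$ and $1\le p\le cK$.*

(iii) *Fix $g\in\mathcal H$ with $\|g\|=1$, and define $s\in\mathcal H$ by $\langle x,s\rangle=Q(x,g)-\langle x,g\rangle$ for all $x\in\mathcal H$. Then $\Pr\{Q(g)<1/2\}\le e^{-cK}$ and*
$$
\int\|s(\omega)\|_{L^p}^2\le C\Big(\frac pK+\frac{p^2}{K^2}\Big),\qquad p\ge1 .
$$

**Proof.** The proof is given in Appendix A.

The function $W$ may be very small at some frequencies. The least-squares error depends only on an average of $1/W$, and this leads to the main theorem.

**Theorem 2.** *There is an absolute constant $C_0$ such that, for every system in $\mathcal S(m,\eta)$, every $\delta\in(0,1/2]$ and every $N\ge C_0\kappa\log(1/\delta)$,*
$$
\Pr\Big\{(\hat\theta_N-\theta^*)^{\mathrm T}R_N(\hat\theta_N-\theta^*)\le C_0\,\frac{\kappa\log(1/\delta)}N\,V_N(\hat\theta_N)\Big\}\ge1-\delta. \tag{2}
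$$

**Proof.** Let $x_\vartheta\in\mathcal H$ be the filter of $\phi^{\mathrm T}(t)\vartheta$, let $x=x_{\hat\theta_N-\theta^*}$, and let $g$ be the filter of $\varepsilon(t,\theta^*)$. The quadratic form in (2) is $Q(x)$. The normal equations for $\theta^*$ and $\hat\theta_N$ give
$$
\langle x,g\rangle=0,\qquad Q(x)=Q(x,g),\qquad V_N(\hat\theta_N)=Q(g-x)=Q(g)-Q(x). \tag{3}
$$
If $g=0$, then $Q(x)=0$. Otherwise we multiply $y$ and $u$ by a common constant so that $\|g\|=1$. By (3), Schwarz's inequality and Theorem 1(i), on $\mathcal E$ we have
$$
Q(x)=\langle x,s\rangle\le\big(16\,Q(x)\big)^{1/2}\Big(\int\frac{|s|^2}W\Big)^{1/2}.
$$
Thus $1_{\mathcal E}Q(x)\le16\int|s|^21_{\mathcal E}/W$.

Take $p=\log(3/\delta)$, which lies between $1$ and $3\log(1/\delta)$. Choosing $C_0$ large makes $p/K$ as small as we wish. Minkowski's and Hölder's inequalities, followed by (ii) and (iii), give
$$
\|1_{\mathcal E}Q(x)\|_{L^p}\le16\int\|s(\omega)\|_{L^{4p}}^2\,\|1_{\mathcal E}/W(\omega)\|_{L^{2p}}\le C_1\frac pK ,
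$$
where $C_1$ does not depend on $C_0$. By Markov's inequality, $1_{\mathcal E}Q(x)>eC_1p/K$ has probability at most $e^{-p}=\delta/3$.

For $C_0$ large, the events $\mathcal E^c$ and $\{Q(g)<1/2\}$ also have probability at most $\delta/3$ each, and $eC_1p/K\le1/4$. Outside these three events, (3) gives $V_N(\hat\theta_N)\ge1/4$, and hence $Q(x)\le4eC_1(p/K)V_N(\hat\theta_N)$. This implies (2) when $C_0\ge12eC_1$. □

In the setting of Weyer and Campi (2002), $\kappa$ is of order $n+(n_0+n_1)/(1-\eta)$. The squared radius in their Theorem 2 contains instead the factor $16^{n_1}(1-\eta)^{-(4n_0+4n_1+2)}/\lambda_{\min}(R_N)$, along with the noise variances and the bounds on the gain and the zeros. Moreover, (2) uses $R_N$ itself, with no diagonal correction.

Although $R_N$ may have very small eigenvalues, the ellipsoid is narrow in any given direction $v$. Indeed, $R_N$ is non-singular on $\mathcal E$, and $v^{\mathrm T}\vartheta=\langle x_\vartheta,x_{R^{-1}v}\rangle$ together with (i) gives $v^{\mathrm T}R_N^{-1}v\le16\int|x_{R^{-1}v}|^2/W$. Under the conditions of Theorem 2, the same moment argument then yields $v^{\mathrm T}R_N^{-1}v\le Cv^{\mathrm T}R^{-1}v$ with probability at least $1-\delta$.

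Next we show that (2) cannot be improved, whatever estimate or shape is used.

**Theorem 3.** *Let $m\ge3$, $n\le m$, $0\le\eta<1$, $0<\delta\le1/20$ and $N\ge1$. Let $\Theta_N$ be any region computed from the data such that $\Pr\{\theta^*\in\Theta_N\}\ge1-\delta$ for every system in $\mathcal S(m,\eta)$. Then there is an open loop system in $\mathcal S(m,\eta)$ for which, with probability at least $1/2$, $\Theta_N$ contains two points $\theta,\theta'$ with*
$$
(\theta-\theta')^{\mathrm T}R_N(\theta-\theta')\ge c\min\Big\{1,\frac{\kappa\log(1/\delta)}N\Big\}V_N(\hat\theta_N).
$$

**Proof.** The proof is given in Appendix D.

In this range of parameters, and for $\epsilon$ below an absolute constant, a squared radius $\epsilon V_N(\hat\theta_N)$ can therefore be guaranteed if and only if $N$ is at least of order $m\log(1/\delta)/((1-\eta)\epsilon)$.

We have not evaluated $C_0$, and the value given by our proof is large. Once $N$ is large compared with $n\kappa$, a simpler argument gives a radius of the same order with moderate constants. Let $\Phi$ be the standard normal distribution function.

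**Theorem 4.** *Let $\delta\in(0,1/2]$, $r=\Phi^{-1}(1-\delta)$, $h=\sqrt{\kappa/N}$ and $\beta=4h\sqrt{2n+1}$. Suppose that $\beta<1$ and $\sigma=\sqrt{1-\beta}-hr>0$. Then, for every system in $\mathcal S(m,\eta)$, with probability at least $1-\delta$,*
$$
(\hat\theta_N-\theta^*)^{\mathrm T}R_N(\hat\theta_N-\theta^*)\le\frac{(4+2r\sqrt{1+\beta}+hr^2)^2}{\sigma^4}\,\frac\kappa N\,V_N(\hat\theta_N).
$$

**Proof.** The proof is given in Appendix E.

## 4. Concluding remarks

The order and the pole radius of a Gaussian linear system are enough to construct a finite sample confidence ellipsoid for the best ARX predictor. For $n\le m$ and $m\ge3$, the size of this ellipsoid is minimax optimal in $n$, $m$, $\eta$, $\delta$ and $N$ simultaneously, up to an absolute constant.

The optimality refers to the class $\mathcal S(m,\eta)$. Further prior information, such as the restrictions on the zeros made by Weyer and Campi (2002), may permit smaller regions. We have not determined the optimal size for $n>m$ or the best value of $C_0$. The proof of Theorem 1 uses the independence of Gaussian Fourier coefficients, so other noise distributions would need a new argument.

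## Appendix A. Proof of Theorem 1

We express $Q$ in the frequency domain (Section A.2) and construct $W$ from polynomials which vanish in the poorly excited frequency bands (Section A.3). Part (ii) is proved in Section A.4 and part (iii) in Section A.5. Throughout, $K$ exceeds a sufficiently large absolute constant.

### A.1. Notation

For $0\le j<N$ let
$$
\omega_j=\frac{2\pi j}N,\qquad d_j=\frac1{\sqrt N}\sum_{t=1}^N\xi(t)e^{\mathrm i\omega_jt},\qquad v_j=\begin{bmatrix}d_j\\1\end{bmatrix}\in\mathbb C^3 .
$$
For $0<j<N/2$, the $d_j$ are independent standard complex Gaussian vectors, $Ev_jv_j^*=I$, and $v_{N-j}=\bar v_j$.

Let $D=\lceil\kappa\rceil$, $J=100D$ and $M=\lceil N/J\rceil-1$. Then $M\ge cK$ and $MJ\ge N/2$. Divide $[0,2\pi]$ into $J$ closed *cells* of equal length. Select $M$ frequencies $\omega_j$ in the interior of each cell in $[0,\pi]$, and select their mirror images $2\pi-\omega_j$ in the remaining cells. A cell is *good* if its selected frequencies satisfy
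$$
\tfrac12I\preceq\frac1M\sum_jv_jv_j^*\preceq2I, \tag{A.1}
$$
and *bad* otherwise. The cells in $[0,\pi]$ are bad independently, with a common probability $\rho>0$, and a cell is bad exactly when its mirror image is.

Each non-constant entry of the matrix in (A.1) is either a centred Gaussian variable of variance $1/M$, or a Gaussian quadratic form with $\|A\|_F\le C/\sqrt M$ and $\|A\|\le C/M$. Theorem B.1 with $p=cM$ and Markov's inequality therefore give $\rho\le e^{-cK}$.

Let $\mathcal E$ be the event that fewer than $D/2$ cells are bad. Markov's inequality gives $\Pr\{\mathcal E^c\}\le200\rho\le e^{-cK}$.

### A.2. A frequency domain expression for $Q$

**Lemma A.1.** *Almost surely, for every $x\in\mathcal H$ there is a $T\in\mathcal K_{n+1}$ such that the row vector $X=[x,\ T]$ satisfies*
$$
Q(x)=\frac1N\sum_{j=0}^{N-1}|X(\omega_j)v_j|^2 .
$$

**Proof.** Write $x=\sum_{i\ge0}x_iz^i$, and let $\tilde\xi$ be the $N$-periodic extension of $\xi(1),\dots,\xi(N)$. For $1\le t\le N$,
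$$
x(q^{-1})\xi(t)=x(q^{-1})\tilde\xi(t)+\sum_{l\ge0}x_{t+l}\big(\xi(-l)-\tilde\xi(-l)\big).
$$
Multiply by $e^{\mathrm i\omega_jt}/\sqrt N$ and sum over $t$. The first term gives $x(\omega_j)d_j$. For the second, note that when $z^N=1$,
$$
\sum_{t=1}^Nx_{t+l}z^t=\sum_{t\ge1}x_{t+l}z^t-\sum_{t\ge1}x_{t+l+N}z^t .
$$
By Lemma C.1(c), the right-hand side is an element of $\mathcal H$, and its norm decays geometrically in $l$. The series over $l$ thus converges almost surely, and the second term gives $T(\omega_j)$ for some $T\in\mathcal K_{n+1}$. Parseval's identity completes the proof. □

### A.3. Construction of $W$

**Lemma A.2.** *Let $F$ be a row vector with three entries in $\mathcal K_{n+D}$ which vanishes at some point of every bad cell. Then*
$$
\|F\|^2\le\frac{16}N\sum_{j=0}^{N-1}|F(\omega_j)v_j|^2 .
$$

**Proof.** For a cell $\mathcal I$ let $o_{\mathcal I}=(2\pi/J)\int_{\mathcal I}|F'|^2\,d\omega$, where the integral is not normalised. By Schwarz's inequality, $|F(\omega)-F(\omega')|^2\le o_{\mathcal I}$ for $\omega,\omega'\in\mathcal I$. On a bad cell this gives $|F(\omega)|^2\le o_{\mathcal I}$. On a good cell, (A.1) implies $M^{-1}\sum_j|v_j|^2\le6$ and
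$$
|F(\omega)|^2\le\frac2M\sum_j|F(\omega)v_j|^2\le\frac4M\sum_j|F(\omega_j)v_j|^2+24\,o_{\mathcal I},
$$
with the sums taken over the selected frequencies of the cell. Averaging over the circle, we obtain
$$
\|F\|^2\le\frac4{MJ}\sum_{j=0}^{N-1}|F(\omega_j)v_j|^2+24\Big(\frac{2\pi}J\Big)^2\|F'\|^2 .
$$
By Lemma C.1(b), $\|F'\|\le2D\|F\|$. The last term is thus at most $24(4\pi/100)^2\|F\|^2\le\|F\|^2/2$. Since $MJ\ge N/2$, the claim follows. □

Consider two grids, the left endpoints of the cells ($b=1$) and their midpoints ($b=2$). Let $\mathcal P_b$ be the space of polynomials of degree less than $D$ which vanish at the grid point of each bad cell. With $\{P_i\}$ an orthonormal basis of $\mathcal P_b$, define
$$
W_b=\frac1D\sum_i|P_i|^2,\qquad W=\frac{W_1+W_2}2 .
$$
Completing $\{P_i\}$ to an orthonormal basis of all polynomials of degree less than $D$ shows that $W_b\le1$. Schwarz's inequality gives
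$$
W_b(\omega)\ge\frac{|P(\omega)|^2}{D\|P\|^2}\qquad\text{for every non-zero }P\in\mathcal P_b. \tag{A.2}
$$

Now apply Lemma A.2 to $F=P_iX$, with $X$ from Lemma A.1, and sum over $i$. This gives
$$
\int|x|^2W_b\le\int|X|^2W_b\le\frac{16}N\sum_jW_b(\omega_j)|X(\omega_j)v_j|^2\le16\,Q(x),
$$
which proves (i).

### A.4. Bounds on the moments of $1/W$

We use (A.2) with a polynomial which has the prescribed zeros and is localised by a window.

**Lemma A.3.** *Let $c_0=(200e)^{-2/3}$. For every real $L\ge1$ there is a polynomial $\chi$ of degree at most $D/2$, equal to one at $z=1$, such that*
$$
|\chi(e^{2\pi\mathrm ik/J})|\le\exp\big(L+1-c_0L^{1/3}|k|^{2/3}\big),\qquad|k|\le J/2 .
$$

**Proof.** For $i\ge1$ let $\alpha_i=(D/4)L^{1/2}(L+i)^{-3/2}$ and $r_i=\lceil\alpha_i\rceil$, and put
$$
\chi(z)=\prod_{i\ge1}\frac{1+z+\dots+z^{r_i-1}}{r_i}.
$$
All but finitely many factors equal one, and the degree is at most $\sum_i\alpha_i\le D/2$. At $\omega=2\pi k/J$, the modulus of the $i$th factor is at most one, and also at most
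$$
\frac\pi{\alpha_i|\omega|}=\frac{200(L+i)^{3/2}}{L^{1/2}|k|}.
$$
This is at most $1/e$ when $L+i\le c_0L^{1/3}|k|^{2/3}$, which holds for at least $c_0L^{1/3}|k|^{2/3}-L-1$ indices. □

Fix $\omega$. One of the two grids, say grid $b$, is at least a quarter of a cell length away from $\omega$. Label its points $\lambda_l=\lambda_0+2\pi l/J$, with $l$ taken modulo $J$ and $\lambda_0$ nearest to $\omega$. Below, $|l|$ is the distance from $l$ to $J\mathbb Z$. Let $\zeta_l$ be the indicator that the cell with grid point $\lambda_l$ is bad, and put
$$
\Lambda(z)=\prod_l(z-e^{\mathrm i\lambda_l})^{\zeta_l},\qquad\psi_l=\log|e^{\mathrm i\omega}-e^{\mathrm i\lambda_l}| .
$$
Since $\sum_l(\psi_{l-k}-\psi_l)=0$, we have
$$
Y_k:=\log\frac{|\Lambda(\omega+2\pi k/J)|}{|\Lambda(\omega)|}=\sum_l(\zeta_l-\rho)(\psi_{l-k}-\psi_l).
$$

The choice of grid ensures that $|\psi_l-\log((1+|l|)/J)|\le C$ and $|\psi_{l+1}-\psi_l|\le C/(1+|l|)$. Let $k\ne0$. For $|l|>2|k|$, the second bound gives $|\psi_{l-k}-\psi_l|\le C|k|/|l|$. For $|l|\le2|k|$, the first gives
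$$
|\psi_{l-k}-\psi_l|\le C+\Big|\log\frac{1+|l|}{|k|}\Big|+\Big|\log\frac{1+|l-k|}{|k|}\Big| .
$$
As $\log^2$ is integrable at zero, the two ranges together give $\sum_l(\psi_{l-k}-\psi_l)^2\le C|k|$.

Pair each cell with its mirror image. Then $Y_k$ is a linear combination of independent centred Bernoulli variables, and the sum of the squared coefficients is still at most $C|k|$. Since $\log(1/\rho)\ge cK$, Theorem B.2 and Chernoff's bound yield
$$
\Pr\{Y_k>a\}\le\exp(-cKa^2/|k|),\qquad a>0. \tag{A.3}
$$

For $L\ge1$ let $a_k=L+\frac12c_0L^{1/3}|k|^{2/3}$. Considering $|k|\le L$ and $|k|>L$ separately, we find
$$
\frac{a_k^2}{|k|}\ge c\Big(\frac{L^2}{|k|}+L^{2/3}|k|^{1/3}\Big)\ge c\max\{L,|k|^{1/3}\}.
$$
By (A.3), the probability that $Y_k>a_k$ for some $k$ is therefore at most
$$
e^{-cKL}\sum_{k\ne0}e^{-cK|k|^{1/3}}\le e^{-cKL}.
$$

Suppose that $\mathcal E$ occurs and that $Y_k\le a_k$ for all $k$. Then $P(z)=\Lambda(z)\chi(e^{-\mathrm i\omega}z)$ has degree less than $D$ and belongs to $\mathcal P_b$. As $D<J$, $\|P\|^2$ equals the average of $|P|^2$ over the $J$ points $\omega+2\pi k/J$. Hence (A.2) and Lemma A.3 give
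$$
\frac1{W(\omega)}\le\frac{2D}J\sum_k\exp\big(4L+2-c_0|k|^{2/3}\big)\le C_2e^{4L}.
$$

We have shown that $\Pr\{1_{\mathcal E}/W(\omega)>C_2e^{4L}\}\le e^{-cKL}$ for all $L\ge1$. For $1\le p\le cK/8$ it follows that
$$
E\Big(\frac{1_{\mathcal E}}{C_2W(\omega)}\Big)^p\le e^{4p}+\int_1^\infty4p\,e^{(4p-cK)L}\,dL\le e^{4p}+1,
$$
which proves (ii).

### A.5. Bounds on $Q(g)$ and $s$

By Lemma C.1(a), $|g|^2\le\kappa$. The covariance matrix of $(g(q^{-1})\xi(t))_{t=1}^N$ thus has trace $N$ and norm at most $\kappa$. Theorem B.1 gives $\|Q(g)-1\|_{L^p}\le C(\sqrt{p/K}+p/K)$, and Markov's inequality with $p=cK$ proves the first claim of (iii).

Let $\{e_l\}$ be an orthonormal basis of $\mathcal K_{n+1}$, and let $k_\omega=\sum_l\overline{e_l(\omega)}\,e_l$ be the reproducing kernel. Identify sequences in $\ell^2(\mathbb Z)$ with their generating functions. Let $\mathcal T_f$ denote multiplication by $f$, let $\mathsf P_r$ be the projection on the times $t\ge r$, and let $\mathsf P=\mathsf P_1-\mathsf P_{N+1}$.

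Take $x=[k_\omega,0]$ and $x=[0,k_\omega]$ in the definition of $s$. This shows that each entry of $\overline{s(\omega)}$ is a sum of two centred Gaussian quadratic forms. The only non-zero block in the matrix of such a form is $A_\omega/N$, where
$$
A_\omega=\mathcal T_f^*\,\mathsf P\,\mathcal T_{k_\omega}
$$
and $f$ is an entry of $g$, so that $\|f\|\le1$. By Theorem B.1 it suffices to prove
$$
\int\|A_\omega\|_F^2\le N\kappa,\qquad\int\|A_\omega\|^2\le12\kappa^2. \tag{A.4}
$$

For any operator $U$ of finite rank, orthonormality and Lemma C.1(a) give
$$
\int\|U\mathcal T_{k_\omega}\|_F^2=\sum_l\|U\mathcal T_{e_l}\|_F^2=\operatorname{tr}\big(U\mathcal T_{\sum_l|e_l|^2}U^*\big)\le\kappa\|U\|_F^2. \tag{A.5}
$$
Since $\|\mathcal T_f^*\mathsf P\|_F^2\le N$, the first bound in (A.4) follows.

For the second bound, causality gives
$$
\mathsf P_r\mathcal T_{k_\omega}=\mathcal T_{k_\omega}\mathsf P_r+\mathsf P_r\mathcal T_{k_\omega}(I-\mathsf P_r).
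$$
By Lemma C.1(c), the range of the last operator lies in $z^r\mathcal K_{n+1}$. It therefore equals $\Pi_r\mathcal T_{k_\omega}(I-\mathsf P_r)$, where $\Pi_r$ is the orthogonal projection on that space. Consequently
$$
\|A_\omega\|\le\|fk_\omega\|_\infty+\sum_{r\in\{1,N+1\}}\|\mathcal T_f^*\Pi_r\mathcal T_{k_\omega}\|_F .
$$
We have $\|\mathcal T_f^*\Pi_r\|_F^2=\int|f|^2\sum_l|e_l|^2\le\kappa$. By (A.5), the square of each term in the sum has average at most $\kappa^2$ over $\omega$.

Finally, Lemma C.1(a) with denominator $F_0^2$ and $d=2n+1$ gives $\|fk_\omega\|_\infty^2\le2\kappa\|fk_\omega\|^2$, and the average of $\|fk_\omega\|^2$ is $\sum_l\|fe_l\|^2\le\kappa$. Thus $\int\|A_\omega\|^2\le3(2\kappa^2+\kappa^2+\kappa^2)$. This proves (A.4) and completes the proof of Theorem 1. □

## Appendix B. Exponential inequalities

**Theorem B.1** (Hanson–Wright inequality, moment form; see Rudelson & Vershynin, 2013). *Let $\xi$ be a finite or countable vector of independent standard Gaussian variables, and let $A$ be a bounded real or complex operator of finite rank. For $p\ge1$,*
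$$
\|\xi^{\mathrm T}A\xi-E\xi^{\mathrm T}A\xi\|_{L^p}\le C\big(\sqrt p\,\|A\|_F+p\|A\|\big).
$$

The complex case follows from the real one by taking real and imaginary parts. The countable case reduces to the finite one by an orthogonal change of variables.

**Theorem B.2** (Kearns–Saul inequality; see Berend & Kontorovich, 2013). *If $\zeta$ is a Bernoulli variable with mean $\rho\in(0,1/2)$, then for all real $\lambda$,*
$$
Ee^{\lambda(\zeta-\rho)}\le\exp\Big(\frac{(1-2\rho)\lambda^2}{4\log((1-\rho)/\rho)}\Big).
$$

**Theorem B.3** (Gaussian isoperimetric inequality; Borell, 1975). *Let $Z$ be a Gaussian vector with covariance matrix at most $h^2I$, and let $\mathcal A$ be a closed set with $\Pr\{Z\in\mathcal A\}\ge1/2$. Then $\Pr\{\operatorname{dist}(Z,\mathcal A)\le hr\}\ge\Phi(r)$ for $r\ge0$.*

We also need a standard small ball bound.

**Lemma B.4.** *If $Z$ is the squared norm of a centred Gaussian vector and $EZ>0$, then $\Pr\{Z\le\epsilon EZ\}\le\sqrt{e\epsilon}$ for $\epsilon>0$.*

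**Proof.** Assume $EZ=1$, and let $\mu_i$ be the eigenvalues of the covariance matrix. Then $Ee^{-\lambda Z}=\prod_i(1+2\lambda\mu_i)^{-1/2}\le(2\lambda)^{-1/2}$. Apply Markov's inequality with $\lambda=1/(2\epsilon)$. □

## Appendix C. Bounds on rational functions

The facts below are standard; part (b) is a Bernstein type inequality for rational functions. We include a short proof.

**Lemma C.1.** *Let $d\ge1$ and $x=\sum_{i\ge0}x_iz^i\in\mathcal K_d$.*

(a) *Every orthonormal family $\{e_l\}$ in $\mathcal K_d$ satisfies $\sum_l|e_l|^2\le d+\tau$ on the unit circle. In particular, $|x|^2\le(d+\tau)\|x\|^2$ there.*

(b) *$\|x'\|\le(d+\tau)\|x\|$.*

(c) *For $l\ge0$, both $\sum_{i\ge0}x_{i+l}z^i$ and $\sum_{i\ge1}x_{i+l}z^i$ belong to $\mathcal K_d$.*

**Proof.** (a) The sum is the same for all orthonormal bases, and any orthonormal family can be completed to a basis. The Takenaka–Malmquist basis consists of $1,z,\dots,z^{d-1}$ and
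$$
z^d\,\frac{\sqrt{1-|\nu_i|^2}}{1-\nu_iz}\prod_{l<i}\frac{z-\bar\nu_l}{1-\nu_lz},\qquad i=1,\dots,m .
$$
Each of the last $m$ functions has squared modulus at most $(1+\eta)/(1-\eta)$.

(b) For $|\zeta|=1$, the function $X_\zeta(z)=(x(z)-x(\zeta))/(z-\zeta)$ is in $\mathcal K_d$, so (a) gives $|x'(\zeta)|^2\le(d+\tau)\|X_\zeta\|^2$. Expanding in powers of $z$ and $\zeta$ shows that the average of $\|X_\zeta\|^2$ over $\zeta$ is $\sum_ii|x_i|^2$, which is at most $\|x\|\,\|x'\|$.

(c) Both $x-x_0$ and $(x-x_0)/z$ are in $\mathcal K_d$. The claim follows by iteration. □

## Appendix D. Proof of Theorem 3

We use Le Cam's two point method. The two systems differ only in a frequency band of width about $1/\kappa$, which carries a fixed fraction of the power of both the input and the prediction error.

### D.1. A narrow band filter

Let $k=\lfloor m/3\rfloor$, so that $k\ge m/5$ and $\kappa\le3\tau\le15k(1+\eta)/(1-\eta)$. Put $\bar\eta=\eta$ if $k(1+\eta)/(1-\eta)\ge64n$ (case 1), and $\bar\eta=0$ otherwise (case 2). Let $\bar\tau=k(1+\bar\eta)/(1-\bar\eta)$. In case 2 we have $\kappa\le960n\le4800k$, so $\bar\tau\ge c\kappa$ in both cases.

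Let $b=(z-\bar\eta)/(1-\bar\eta z)$, and let $\ell_i=\sqrt{1-\bar\eta^2}\,b^i/(1-\bar\eta z)$ be the orthonormal Laguerre functions. Define
$$
G=\frac1{\sqrt{k\bar\tau}}\sum_{i=0}^{k-1}\ell_i=\frac{1+\bar\eta b}{k(1+\bar\eta)}\sum_{i=0}^{k-1}b^i=\frac{1-b^k}{\bar\tau(1-z)},\qquad S=\bar\tau|G|^2 .
$$
The three expressions give, in turn, $\int S=1$, $|G|\le1$ and $S\le4/(\bar\tau|1-z|^2)$.

Consider the real numbers $\Gamma(l)=\int z^lGS$. The first two expressions and $b\ell_i=\ell_{i+1}$ give
$$
\Gamma(0)=\frac{(k+1)+\bar\eta(k-1)}{2k(1+\bar\eta)}\ge\frac12 .
$$
Moreover, $|\Gamma(l)-\Gamma(0)|^2\le\int|z^l-1|^2S\le4|l|/\bar\tau$. Hence
$$
\Gamma(l)\ge1/4\qquad\text{for }|l|\le\bar\tau/64. \tag{D.1}
$$
In case 2, $G$ has non-negative coefficients, so $\Gamma(l)\ge0$ for all $l$.

### D.2. The noise spectrum

Let $U=|1-z|^{2k}$, and write $\|P\|_U^2=\int|P|^2U$, and similarly for the weight $S$. In this appendix $P(0)$ and $P(1)$ are the values at $z=0$ and $z=1$.

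The monic orthogonal polynomials $p_l$ for the weight $U$ are the circular Jacobi polynomials, which satisfy $p_l(0)=k/(l+k)$ (Ismail & Witte, 2001). The Szegő recursions read
$$
p_l(z)=zp_{l-1}(z)+p_l(0)z^{l-1}p_{l-1}(1/z),\qquad\|p_l\|_U^2=(1-p_l(0)^2)\|p_{l-1}\|_U^2 .
$$
They show that $p_l$ has non-negative coefficients and that $p_l(1)^2/\|p_l\|_U^2=\binom{l+2k}l/\|1\|_U^2$. Let $\Omega=\sum_{l=0}^np_l(1)^2/\|p_l\|_U^2$. Expanding in the $p_l$ gives
$$
\|P\|_\infty^2\le\Omega\|P\|_U^2\qquad\text{if }\deg P\le n. \tag{D.2}
$$

The polynomial $\Psi(z)=z^np_n(1/z)=\sum_l\Psi_lz^l$ has $\Psi_0=1$ and is $U$-orthogonal to $z,\dots,z^n$. Since $\sum_{l\le n}\binom{l+2k}l=\binom{n+2k+1}n$ and $n\le3k+2$,
$$
\frac{\Psi(1)^2}{\Omega\|\Psi\|_U^2}=\frac{2k+1}{n+2k+1}\ge\frac13. \tag{D.3}
$$

There are an index $i\in\{0,\dots,n-1\}$ and an absolute constant $c_1\in(0,1]$ such that
$$
\int z^{-i}\Psi GS=\sum_l\Psi_l\,\Gamma(l-i)\ge2c_1\Psi(1). \tag{D.4}
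$$
In case 1, take $i=0$ and use (D.1). In case 2, average over $i$. All terms are then non-negative, each $l<n$ is within distance $k/64$ of at least $n/320$ values of $i$, and $\sum_{l<n}\Psi_l\ge\Psi(1)/2$ because $\Psi_n<1=\Psi_0$.

Put $\alpha=c_1/\Omega$, and let $A$ minimise $\int|A|^2(U+\alpha S)$ over polynomials of degree at most $n$ with $A(0)=1$. The orthogonality conditions for $A$ and $\Psi$ give
$$
\|A-\Psi\|_U^2+\alpha\|A-\Psi\|_S^2=-\alpha\int\Psi\,\overline{(A-\Psi)}\,S\le\alpha\Psi(1)\|A-\Psi\|_\infty .
$$
By (D.2), $\|A-\Psi\|_\infty\le c_1\Psi(1)$. Combining this with (D.4), and using $\Psi$ as a competitor in the minimisation, we get
$$
\int z^{-i}AGS\ge c_1\Psi(1),\qquad\int|A|^2(U+\alpha S)\le2\|\Psi\|_U^2. \tag{D.5}
$$

### D.3. The two systems

By the Fejér–Riesz theorem, $U+\alpha S=|H|^2$ for a real filter $H$ with denominator $(1-\bar\eta z)^k$ and numerator of degree at most $2k$. For $\gamma\in[0,1]$ consider
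$$
u(t)=\sqrt{\bar\tau}\,G(q^{-1})\xi_1(t),\qquad y(t)=\gamma\sqrt\alpha\,G(q^{-1})u(t-1)+H(q^{-1})\xi_2(t).
$$
Over the common denominator $(1-\bar\eta z)^{2k}$, all numerators have degree at most $3k\le m$. The spectral density is non-singular almost everywhere, so the system is in $\mathcal S(m,\eta)$. We mark its quantities by the subscript $\gamma$.

For $\gamma=0$, $y$ and $u$ are independent, and so $\varepsilon(t,\theta_0^*)=A(q^{-1})y(t)$. Let $\vartheta=\theta_\gamma^*-\theta_0^*$. The regressor $u(t-1-i)$ has unit variance, and under system $\gamma$ it is uncorrelated with $\varepsilon(t,\theta_\gamma^*)$. Hence
$$
(\vartheta^{\mathrm T}R_\gamma\vartheta)^{1/2}\ge E_\gamma\,\varepsilon(t,\theta_0^*)u(t-1-i)=\gamma\sqrt\alpha\int z^{-i}AGS\ge c_1\gamma\sqrt\alpha\,\Psi(1).
$$
Since $\alpha|G|^2S\le|H|^2$, the spectral density matrix of system $\gamma$ is at most three times that of system $0$. Thus $R_\gamma\preceq3R_0$, and (D.3) and (D.5) give
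$$
\vartheta^{\mathrm T}R_0\vartheta\ge c\gamma^2\,E_0\,\varepsilon^2(t,\theta_0^*). \tag{D.6}
$$

Next we bound the Kullback–Leibler divergence $\mathrm{KL}(\Pr_0\|\Pr_\gamma)$ of the data. The input has the same law in both systems. Given the whole input, the $N+n$ outputs are Gaussian with a common covariance matrix $\Sigma$, and their means differ by a vector $\mu$ with spectral density $\gamma^2\alpha|G|^2S$.

Let $P_l$, $0\le l<N+n$, be the orthonormal polynomials for the weight $|H|^2$. The functions $P_lH$ are orthonormal in $\mathcal K_{N+n}$, so Lemma C.1(a) yields
$$
2\,\mathrm{KL}\le E\mu^{\mathrm T}\Sigma^{-1}\mu=\sum_l\int|P_l|^2\gamma^2\alpha|G|^2S\le\gamma^2\int|G|^2\sum_l|P_lH|^2\le\gamma^2\,\frac{N+\kappa}{\bar\tau}.
$$
Choose $\gamma^2=c_2\min\{1,\kappa\log(1/\delta)/N\}$. As $\bar\tau\ge c\kappa$, a small absolute constant $c_2$ gives $\mathrm{KL}\le0.1\log(1/\delta)$.

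For any event $\mathcal F$, the data processing inequality gives $\mathrm{KL}\ge\Pr_0\{\mathcal F\}\log(1/\Pr_\gamma\{\mathcal F\})-\log2$. Taking $\mathcal F=\{\theta_\gamma^*\notin\Theta_N\}$, we obtain
$$
\Pr\nolimits_0\{\theta_\gamma^*\notin\Theta_N\}\le0.1+\frac{\log2}{\log20}<0.34 .
$$
Under system $0$, each of the following fails with probability at most $0.05$:

- $\theta_0^*\in\Theta_N$, by assumption;
- $\vartheta^{\mathrm T}R_N\vartheta\ge\vartheta^{\mathrm T}R_0\vartheta/(400e)$, by Lemma B.4;
- $V_N(\hat\theta_N)\le V_N(\theta_0^*)\le20E_0\,\varepsilon^2(t,\theta_0^*)$, by Markov's inequality.

With probability at least $1/2$, all three hold and $\theta_\gamma^*\in\Theta_N$. By (D.6), the points $\theta_0^*$ and $\theta_\gamma^*$ then have the required separation. □

## Appendix E. Proof of Theorem 4

We use the notation of the proof of Theorem 2, with $\|g\|=1$. Let $g_1=g$, and let $g_2,\dots,g_{2n+1}$ be a real orthonormal basis of the filters $x_\vartheta$. The whole family is orthonormal. Let $X$ be the $N\times(2n+1)$ matrix with entries $g_l(q^{-1})\xi(t)/\sqrt N$. Put $\Delta=X^{\mathrm T}X-I$, and let $\Delta_l$ be its $l$th column.

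By Lemma C.1(a), the spectral density of the vector process $(g_l(q^{-1})\xi(t))_l$ has norm at most $\kappa$. Its rank is at most two, so its trace is at most $2\kappa$. It follows that the joint covariance matrix of the entries of $X$ is at most $h^2I$, and that the covariance matrices $\Sigma_l$ of the columns satisfy $\operatorname{tr}\Sigma_l=1$ and $\sum_l\Sigma_l\preceq2h^2I$. Since $\operatorname{Var}(\xi^{\mathrm T}A\xi)\le2\|A\|_F^2$,
$$
E|\Delta_l|^2\le2\sum_{l'}\operatorname{tr}(\Sigma_l\Sigma_{l'})\le4h^2 .
$$

By Markov's inequality, the closed set of matrices for which $|\Delta_1|\le4h$ and $\|\Delta\|_F\le\beta$ has probability at least $1/2$. The singular values of such a matrix lie in $[\sqrt{1-\beta},\sqrt{1+\beta}]$. By Theorem B.3, with probability at least $1-\delta$, $X$ is within Frobenius distance $hr$ of this set. On that event
$$
X^{\mathrm T}X\succeq\sigma^2I,\qquad|\Delta_1|\le4h+2hr\sqrt{1+\beta}+h^2r^2 .
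$$
By (3), we then have
$$
Q(x)\le\|x\|\,|\Delta_1|\le Q(x)^{1/2}|\Delta_1|/\sigma,\qquad V_N(\hat\theta_N)\ge\sigma^2\|g-x\|^2\ge\sigma^2 .
$$
Hence $Q(x)\le|\Delta_1|^2V_N(\hat\theta_N)/\sigma^4$, which is the claim. □
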